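# The Power Envelope of Robust Tests for Two Normal Means under Shifted Outliers: A Painlevé II Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust substitutes for the two sample $t$-test are commonly tried on data in which some observations have a shifted mean. We determine the best power that any test can guarantee on such data, as the shifts pass through the critical size at which root-$n$ inference is lost. The two normal samples have comparable sizes, total size $n$ and an unknown common variance. In each, a fraction of at most $\varepsilon\in(0,1/2)$ is shifted by unknown amounts of at least $R_n$ standard deviations. A further fraction $n^{-1/2}(\log n)^{-b}$, with $b>1/4$, is arbitrary. Write $R_n=\frac2\pi\sqrt{\log n}+d_n$.

If $d_n(\log n)^{1/6}\to\infty$, the maximin efficiency, relative to the $t$-test on clean data, is asymptotic to $(1-\varepsilon)P(\chi^2_3\le d_n^2)$. If $d_n(\log n)^{1/6}$ is bounded, it has order $(\log n)^{-1/2}$, and its exact constant is expressed through the Hastings–McLeod solution of the second Painlevé equation. The bounds apply to all tests and are attained by tests that use the value of $R_n$. In comparison, every density power divergence test with fixed positive tuning parameter has size tending to one when $R_n\le\sqrt{\log n}$.

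**Keywords and phrases:** Robustness, Power Envelope, Mean Shift Outliers, Density Power Divergence, Painlevé II.

## 1 Introduction: Motivation and Background

A comparison of two treatments is often spoiled by subjects who do not belong in the study. They are measured with the same precision as the others, but their responses are centred elsewhere. A robust test should keep its level and most of its power in their presence. This is easy when the stray observations are very far away. It is natural to ask how much power can be kept as they come closer.

In this paper we answer this question with exact asymptotic constants. We prove a bound on the power of all tests, construct a test that attains it, and compare it with the density power divergence (DPD) tests of Basu, Mandal, Martin and Pardo (2014).

Let $\phi$ be the standard normal density. Fix $\varepsilon\in(0,1/2)$ and $b>1/4$, and put $\eta=n^{-1/2}(\log n)^{-b}$. Let $\mathcal P_n(\mu,\sigma)$ be the set of distributions of $\mu+\sigma X$, where $X$ has distribution

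$$
(1-\eta)\{(1-\varepsilon)\phi+\varepsilon\,\phi*G\}+\eta H. \tag{1}
$$

Here $G$ is any probability distribution on $\{0\}\cup\{m:|m|\ge R_n\}$, and $H$ is arbitrary. The second component describes the shifted outliers. The last allows for $o(\sqrt n)$ gross errors, which do not affect a test of bounded influence asymptotically.

We observe independent random samples of sizes $n_1$ and $n_2$ from $P_1\in\mathcal P_n(\mu_1,\sigma)$ and $P_2\in\mathcal P_n(\mu_2,\sigma)$. The parameters and the contaminating distributions are unknown. We set $n=n_1+n_2$ and $N=n_1n_2/n$, and assume that $n_1/n\to w\in(0,1)$. The hypothesis is

$$
H_0:\mu_1=\mu_2\quad\text{against}\quad H_1:\mu_1\ne\mu_2. \tag{2}
$$

The DPD tests are based on the estimators of Basu et al. (1998); related Wald-type tests are studied by Ghosh et al. (2017). Contamination of order $n^{-1/2}$ is the subject of Rieder (1978), and Collins (1976) treats arbitrary contamination outside a fixed interval.

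Mean shift contamination is the two groups model of Efron (2004). Estimation in it is studied by Cai and Jin (2010), Carpentier et al. (2021), Kotekal and Gao (2024) and Diakonikolas et al. (2026), and confidence intervals by Wang et al. (2026). These are the closest works, and we follow them in using Fourier methods to cancel or imitate outliers. They obtain rates of convergence with no lower bound on the shifts. For instance, Kotekal and Gao show that the minimax error for the mean then has order $(\log n)^{-1/2}$ when $\varepsilon$ is fixed. We know of no earlier exact power envelope for separated shifts.

The analytic tools are classical. Outer functions enter as in Beurling and Malliavin (1962), and Hankel operators as in the prediction theory of Helson and Szegő (1960) and Dym and McKean (1976). Our limit problem is solved by the Marchenko method, as used for Fredholm determinants by Dyson (1976). The Painlevé II equation plays a similar role for random matrices whose spectral density vanishes quadratically (Claeys and Kuijlaars, 2006).

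**Example 1 (A standard simulation design).** Basu et al. (2014) draw one sample from $0.95N(\mu_2,1)+0.05N(-10,1)$ and find that their tests are stable. To first order in $\varepsilon$, outliers from $N(m,1)$ move the minimum DPD estimator of the mean by
$$\varepsilon m\exp\{-\beta m^2/(2+2\beta)\},$$
where $\beta$ is its tuning parameter. For $\beta=0.1$ and $\varepsilon=0.05$, this is about $0.005$ when $m=10$ and about $0.08$ when $m=5$. The distance of the outliers is therefore essential to the observed stability. Our results show how much of this dependence is due to the method and how much is unavoidable.

Section 2 introduces an estimator that cancels the shifted outliers. Section 3 gives the power envelope and the comparison with the DPD tests. Section 4 evaluates the constants, and Section 5 contains concluding remarks. The proofs are in the Appendix.

## 2 The Cancelling M-Estimator: Asymptotic Distribution

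Put
$$
T=\sqrt{\log n},\qquad d_n=R_n-\frac{2T}{\pi},\qquad \kappa_0=(2\pi T)^{-1/3},\qquad \xi_n=\frac{d_n}{\kappa_0}.
$$
Let $q$ be the solution of $q''=\xi q+2q^3$ with $q(\xi)\sim\mathrm{Ai}(\xi)$ as $\xi\to\infty$ (Hastings and McLeod, 1980). Define

$$
Q(\xi)=\{\xi-2q'(\xi)+2q(\xi)^2\}\exp\Big(-\int_\xi^\infty q\Big),\qquad J(\xi)=2\int_{-\infty}^\xi Q(t)^2\,dt. \tag{3}
$$

The factor in braces also occurs in the distribution of Baik and Rains (2000). We shall see that $J$ is finite and positive, and that $J(\xi)\sim\frac23\xi^3$ as $\xi\to\infty$. The information per clean observation will be

$$
I_n=\begin{cases}\dfrac{J(\xi_n)}{(2\pi)^{3/2}\sqrt{\log n}},&\text{if }\xi_n\text{ is bounded},\\[2ex] \displaystyle\int_{-d_n}^{d_n}x^2\phi(x)\,dx=P(\chi_3^2\le d_n^2),&\text{if }\xi_n\to+\infty.\end{cases} \tag{4}
$$

By passing to subsequences, it is enough to consider three regimes:

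- **(I)** $\xi_n\to\xi\in\mathbb R$;
- **(II)** $\xi_n\to\infty$, and $d_n$ has a finite limit;
- **(III)** $d_n\to\infty$.

For regimes (I) and (II), Lemma 4 in the Appendix constructs an odd score $\psi_n$ whose mean under $N(m,1)$ is $o(n^{-1/2})$ for all $|m|\ge R_n$. It depends on $R_n$ but not on $\varepsilon$ or $b$.

The estimator is computed in two steps.

1. Set aside the first $\lceil n_i/T\rceil$ observations of sample $i$. Among them, retain those within $\sqrt T$ median absolute deviations of their median. Let $\hat p_i$ be the proportion retained and $\tilde\mu_i$ their mean. Let $\tilde\sigma^2$ be the pooled variance of the retained observations, and put $\hat\sigma=(1-T^{-7})\tilde\sigma$.
2. Using the remaining observations $X_{ij}$ of sample $i$, let $\hat\mu_i$ be the smallest root of
$$
\sum_j\psi_n\Big(\frac{X_{ij}-t}{\hat\sigma}\Big)=0,\qquad |t-\tilde\mu_i|\le\hat\sigma T^{-7}.
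$$
If there is no root, put $\hat\mu_i=\tilde\mu_i$.

Write $p_i=1-\varepsilon+\varepsilon G_i(\{0\})$ for the unshifted proportion in a representation (1) of $P_i$.

**Theorem 1.** *In regimes (I) and (II), uniformly over the parameters and over $P_i\in\mathcal P_n(\mu_i,\sigma)$, we have $\hat p_i-p_i\to0$ and $\hat\sigma/\sigma\to1$ in probability, and*
$$
\Big(\sqrt{n_1p_1I_n}\,\frac{\hat\mu_1-\mu_1}{\sigma},\ \sqrt{n_2p_2I_n}\,\frac{\hat\mu_2-\mu_2}{\sigma}\Big)
$$
*converges in law to a pair of independent standard normal variables.*

*Proof.* See Appendix.

Fix $\alpha\in(0,1)$. Let $Z\sim N(0,1)$, and let $\pi_\alpha(h)=P\{(Z+h)^2>\chi^2_\alpha(1)\}$ be the power function of the two-sided normal test. Define
$$
S^*=\frac{I_n(\hat\mu_1-\hat\mu_2)^2}{\hat\sigma^2\{(n_1\hat p_1)^{-1}+(n_2\hat p_2)^{-1}\}}.
$$
Slutsky's theorem gives the following result.

**Corollary 1.** *Under the conditions of Theorem 1, uniformly,*
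$$
P\{S^*>\chi^2_\alpha(1)\}=\pi_\alpha\left(\frac{|\mu_1-\mu_2|}{\sigma}\sqrt{\frac{I_n}{(n_1p_1)^{-1}+(n_2p_2)^{-1}}}\right)+o(1).
$$

## 3 The Asymptotic Power Envelope

Consider all tests, possibly randomized, whose rejection probability is at most $\alpha$ whenever $P_1,P_2\in\mathcal P_n(\mu,\sigma)$ for some $\mu$ and $\sigma$. For each test, take the infimum of its power over all $P_i\in\mathcal P_n(\mu_i,\sigma)$ with $|\mu_1-\mu_2|\ge\sigma\Delta$. Let $\Pi_n(\Delta)$ be the supremum of this quantity over the tests.

On clean data, the $t$-test has limiting power $\pi_\alpha(h)$ at $\Delta=h/\sqrt N$. The next theorem therefore identifies $(1-\varepsilon)I_n$ as the maximin efficiency.

**Theorem 2.** *Suppose that $\xi_n$ is bounded or that $\xi_n\to+\infty$. Then, for every $h>0$,*
$$
\lim_{n\to\infty}\Pi_n\left(\frac{h}{\sqrt{(1-\varepsilon)NI_n}}\right)=\pi_\alpha(h).
$$

*Proof.* See Appendix.

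**Corollary 2.** *Let $h>0$.*

*(a) If $d_n\to d\in[-\infty,\infty]$ and $d_+=\max(d,0)$, then*
$$
\Pi_n(h/\sqrt N)\to\pi_\alpha\Big(h\sqrt{(1-\varepsilon)P(\chi_3^2\le d_+^2)}\Big).
$$

*(b) If $\xi_n\to\xi\in[-\infty,\infty)$, then, with $J(-\infty)=0$,*
$$
\Pi_n\big(h(\log n)^{1/4}/\sqrt N\big)\to\pi_\alpha\Big(h\sqrt{(1-\varepsilon)(2\pi)^{-3/2}J(\xi)}\Big).
$$

*Proof.* The envelope is at least $\alpha$, and it is nondecreasing in both $\Delta$ and $R_n$. The cases $d>0$ and $\xi>-\infty$ follow from Theorem 2. For the others, compare with a fixed larger value of $d$ or $\xi$, and let that value decrease to $0$ or $-\infty$. ∎

Part (a) has a simple interpretation. Outliers centred at distance $\frac2\pi\sqrt{\log n}+d$ destroy exactly the information carried by clean observations more than $d$ standard deviations from the mean. They do so although they almost never fall near the clean data. Part (b) describes what is left when this interval has closed.

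We now turn to the DPD tests. For $\beta>0$, their estimators $(\hat\mu_{1\beta},\hat\mu_{2\beta},\hat\sigma_\beta)$ minimize

$$
\sigma^{-\beta}\Big\{(1+\beta)^{-3/2}-\frac1{\beta n}\sum_{i,j}e^{-\beta(X_{ij}-\mu_i)^2/(2\sigma^2)}\Big\}. \tag{5}
$$

With $\hat\delta=(\hat\mu_{1\beta}-\hat\mu_{2\beta})/\hat\sigma_\beta$, the statistic of Basu et al. (2014) can be written as
$$
S_\gamma=N\,\frac{(1+2\beta)^{3/2}}{(1+\beta)^3}\,\frac{2(1+\gamma)}{\gamma}\Big\{1-e^{-\gamma\hat\delta^2/(2+2\gamma)}\Big\},
$$
where the limit is taken for $\gamma=0$. The test rejects when $S_\gamma>\chi^2_\alpha(1)$.

**Theorem 3.** *Fix $\beta>0$, $\gamma\ge0$ and $0<r<\sqrt{1+1/\beta}$. If $R_n\le r\sqrt{\log n}$, the size of the DPD test over the null hypothesis (2) tends to one.*

*Proof.* See Appendix.

At $R_n=\sqrt{\log n}$, therefore, none of these tests keeps its level. By Theorem 2, a valid test exists there with efficiency $1-\varepsilon$, as if the outliers had been labelled and removed.

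## 4 Numerical Illustration

The values below come from the limit formulas and are not finite sample results. For fixed $d>0$, the factor $I_n$ is as follows.

| $d$ | 0.5 | 1 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|
| $P(\chi^2_3\le d^2)$ | 0.031 | 0.199 | 0.478 | 0.739 | 0.971 |

The DPD test needs $R_n/\sqrt{\log n}$ to be asymptotically at least $4.58$, $3.32$, $2.77$ and $1.41$ for $\beta=0.05$, $0.1$, $0.15$ and $1$. The corresponding constant for the optimal test is $2/\pi\approx0.64$.

The integral in (3) can be evaluated. Differentiation, together with $q(\xi)\sim\sqrt{-\xi/2}$ as $\xi\to-\infty$, gives
$$
J(\xi)=\tfrac23\Big[(\xi-2q'+2q^2)\{\xi^2-8q-4(q'^2-\xi q^2-q^4)\}+4\Big]\exp\Big(-2\int_\xi^\infty q\Big).
$$
The values $q(0)\approx0.367$, $q'(0)\approx-0.295$ and $\int_0^\infty q\approx0.337$ give $J(0)\approx0.42$. Thus at $R_n=\frac2\pi\sqrt{\log n}$ the maximin efficiency is about $0.027(1-\varepsilon)/\sqrt{\log n}$.

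## 5 Concluding Remarks

We have found the exact limit to which the DPD tests can be improved in model (1), throughout the transition from full to vanishing efficiency. The efficiency first decreases along the information of a truncated normal score, and then follows a Painlevé II curve.

The results are asymptotic in $\log n$, and the test is intended to establish attainability. It uses the normality and the common variance of the shifted outliers, as well as the bound $R_n$. Theorem 1 remains true when there are no gross errors. The impossibility half of Theorem 2 does use them, and we make no claim about the envelope for $\eta=0$.

## Appendix

We write $\hat g(s)=\int g(x)e^{isx}dx$, $g^\vee(x)=g(-x)$ and $f(x)=x\phi(x)$. Functions of $x$ or $y$ are real. A Fourier multiplier and the operator it defines are denoted by the same symbol. We regard $L^2(l,\infty)$ as a subspace of $L^2(\mathbb R)$. By the Paley–Wiener theorem its Fourier transforms form $e^{ils}H^2$, where $H^2$ is the Hardy space of the upper half plane.

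Constants $C$ do not depend on $n$, and all estimates are for large $n$. A sequence is *negligible* if it is $O(T^{-j})$ for every $j$.

Lemmas 1–4 concern regimes (I) and (II).

- In regime (I), put $\kappa=\kappa_0$ and $\lambda=4/3$.
- In regime (II), put $\kappa=d_n$, $\lambda=0$ and $\xi=1$.

In both cases $\kappa_0\le\kappa\le C$, $d_n/\kappa\to\xi$ and $2/(3\pi T\kappa^3)\to\lambda$. Let $\omega(y)=\lim_n\phi(\kappa y)$. This is the constant $\phi(0)$ if $\kappa\to0$.

### The limit problem

Let $U$ be the multiplier $e^{i\lambda u^3}$, and put $Da=Ua-(Ua)^\vee$ and $M_\xi=D\,L^2(\xi,\infty)$. A *profile* is a smooth function $a$, with support contained in $(\xi,\infty)$, that equals $y\omega(y)$ for large $y$. Its *residual* is

$$
r_a=y\omega-Da=(y\omega-a+a^\vee)-(U-1)a+((U-1)a)^\vee. \tag{6}
$$

The first term on the right has compact support. Also, $(U-1)a$ is obtained by applying the bounded multiplier $(1-e^{i\lambda u^3})/u^2$ to $a''\in L^2$. Hence $r_a$ is an odd function in $L^2$.

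**Lemma 1.** *There is an odd $\rho\in L^2$, orthogonal to $M_\xi$, such that $I=\int\rho^2\omega>0$ satisfies*
$$
I_n\sim\kappa^3I,\qquad \langle\rho,r_a\rangle=I\ \text{ for every profile }a,\qquad \inf_a\int r_a^2/\omega=I.
$$

**Proof.** In regime (II), take $\rho(y)=y1\{|y|\le1\}$. Every residual equals $y\omega$ on $[-1,1]$. It can be made to vanish outside an arbitrarily small neighbourhood of that interval while remaining bounded. The assertions follow.

In regime (I), $\omega$ is constant, and by homogeneity we may compute with $\omega=1$. Profiles differ by arbitrary elements of $C_c^\infty(\xi,\infty)$. All residuals therefore have the same projection $\rho$ on $M_\xi^\perp$, and $\inf_a\|r_a\|_2=\|\rho\|_2$. It remains to show that $\|\rho\|_2^2=J(\xi)>0$.

*The operator.* The unitary operator $a\mapsto U^*(Ua)^\vee$ has kernel $A(y+z)$, where
$$
A(y)=\frac1{2\pi}\int e^{i(uy+8u^3/3)}du=\tfrac12\mathrm{Ai}(y/2).
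$$
Its compression $A_\xi$ to $L^2(\xi,\infty)$ is compact and self-adjoint. An eigenfunction $a$ with eigenvalue $\pm1$ would, by unitarity, equal $\pm\int_\xi^\infty A(\cdot+z)a(z)dz$ on the whole line. It would then be entire and vanish on a half line. Hence $\|A_\xi\|<1$.

After a change of variables, $A_\xi$ has kernel $\mathrm{Ai}(\xi+y+z)$ on $L^2(0,\infty)$. Ferrari and Spohn (2005) proved that its Fredholm determinant is the GOE distribution function of Tracy and Widom (1996), that is,

$$
\log\det(1-A_\xi)=-\frac12\int_\xi^\infty\{q(t)+(t-\xi)q(t)^2\}\,dt. \tag{7}
$$

*The Marchenko equations.* Let $v(\xi,y)$ and $K(\xi,y)$ solve
$$
v(\xi,y)=y+\int_\xi^\infty A(y+z)v(\xi,z)\,dz,\qquad K(\xi,y)=A(\xi+y)+\int_\xi^\infty A(y+z)K(\xi,z)\,dz.
$$
These functions are smooth, and $v-y$ and $K$ decay rapidly as $y\to\infty$. Denote by $v_0$, $v_1$ and $K_0$ the values of $v$, $\partial_yv$ and $K$ at $y=\xi$. Since $K$ is the resolvent kernel with one argument at the endpoint, $K_0=\frac d{d\xi}\log\det(1-A_\xi)$.

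Differentiating the two equations, integrating by parts twice in the equation for $\partial_y^2v$, and using uniqueness, we get
$$
\partial_\xi v=-v_0K,\qquad \partial_y^2v=-v_0(\partial_\xi K+K_0K)+v_1K.
$$
It follows that $v_0'=v_1-K_0v_0$ and $v_1'=-K_0'v_0+K_0v_0'$. By (7),

$$
v_0''=-2K_0'v_0=(q^2-q')v_0. \tag{8}
$$

The Painlevé equation shows that $m=\xi-2q'+2q^2$ satisfies $m'=1-2qm$. Hence $Q'=(1-qm)\exp(-\int_\xi^\infty q)$, and $Q$ also solves (8). Both $v_0$ and $Q$ are $\xi+o(1)$ as $\xi\to\infty$, and $q^2-q'$ decays rapidly there. Thus $v_0=Q$.

*The distance.* Fix $\zeta>\xi$ and a profile $a_1$ supported in $(\zeta,\infty)$. Put
$$
g=U^*r_{a_1}=y-a_1+\int A(y+z)a_1(z)\,dz.
$$
For $a\in L^2(\xi,\infty)$ we have $\langle r_{a_1},Da\rangle=2\langle g,a\rangle$ and $\|Da\|_2^2=2\langle a,(1-A_\xi)a\rangle$. Moreover, $(1-A_\xi)^{-1}g=v(\xi,\cdot)-a_1$ on $(\xi,\infty)$. Minimizing $\|r_{a_1}-Da\|_2^2$ gives
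$$
\|\rho\|_2^2=\|r_{a_1}\|_2^2-2\int_\xi^\infty g(y)\{v(\xi,y)-a_1(y)\}\,dy.
$$
By self-adjointness,
$$
\int_\xi^\infty gK\,dy=\int_\xi^\infty A(\xi+y)(v-a_1)\,dy=Q(\xi)-g(\xi).
$$
Using $\partial_\xi v=-QK$, we obtain $\frac d{d\xi}\|\rho\|_2^2=2Q(\xi)^2$.

The union of the spaces $M_\xi$ is dense in the odd part of $L^2$, because $U$ is unitary. So $\|\rho\|_2\to0$ as $\xi\to-\infty$, and $\|\rho\|_2^2=J(\xi)$. This is positive, since a nonzero solution of (8) does not vanish on an interval. ∎

### An analytic function

For $c=T\pm T^{-1/2}$, put $L=2c/\pi$ and
$$
\theta(s)=\frac1\pi\{cs-(c^2-s^2)\operatorname{artanh}(s/c)\},\qquad \Lambda(s)=\frac{s^2}2+i\theta(s).
$$
We use principal branches, and boundary values from the upper half plane. We have

$$
\theta'(s)=\frac2\pi s\operatorname{artanh}(s/c),\qquad \theta(s)=\frac{2s^3}{3\pi c}\{1+O(|s|^2/c^2)\}\quad(|s|\le c/2). \tag{9}
$$

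**Lemma 2.**

*(a) On the real line, $\operatorname{Re}\Lambda(s)=\min(s^2,c^2)/2$ and $|\Lambda'(s)|\le|s|\big(1+\big|\log|\tfrac{s+c}{s-c}|\big|\big)$.*

*(b) The function $\Lambda(s)-iLs$ is bounded in the upper half plane. Consequently the multiplier $e^\Lambda$ maps $L^2(l,\infty)$ onto $L^2(l+L,\infty)$.*

*(c) For real $u$, $\operatorname{Im}\theta((u+i)/\kappa_0)\ge u^2/3-C$.*

**Proof.** In the upper half plane, $\operatorname{artanh}z=\operatorname{artanh}(1/z)+i\pi/2$. Hence
$$
\Lambda(s)=\frac{c^2}2+\frac i\pi\{cs-(c^2-s^2)\operatorname{artanh}(c/s)\},\qquad \Lambda'(s)=\frac{2i}\pi s\operatorname{artanh}(c/s).
$$
For fixed $c$, this is $c^2/2+iLs+O(1/|s|)$ at infinity. Parts (a) and (b) follow. The multiplier preserves real functions, since $\Lambda(-\bar s)=\overline{\Lambda(s)}$.

For (c), put $y_0=1/\kappa_0$ and consider $s=t+iy_0$. By symmetry we may take $t\ge0$. The maximum principle gives $\operatorname{Re}\Lambda(s)\le c^2/2-Ly_0$. If $t\ge c$, then
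$$
\operatorname{Im}\theta(s)\ge\frac{t^2-c^2-y_0^2}{2}+Ly_0\ge\frac{t^2y_0}{2c}.
$$

If $t<c$, we use $\operatorname{Im}\theta(s)=\int_0^{y_0}\operatorname{Re}\theta'(t+iy)\,dy$. For $z=(t+iy)/c$,
$$
\operatorname{Re}\operatorname{artanh}z=\frac14\log\Big(1+\frac{4\operatorname{Re}z}{|1-z|^2}\Big)\ge\frac t{4c}.
$$
Also, $|\operatorname{Im}\operatorname{artanh}z|$ is at most $Cy/c$ for $t\le c/2$, and at most $\pi/2$ always. By (9), $\operatorname{Re}\theta'(t+iy)\ge t^2/(4\pi c)-Cy^2/c$.

Thus, for all $t$, $\operatorname{Im}\theta(s)\ge t^2y_0/(4\pi c)-Cy_0^3/c$. Now put $t=uy_0$ and use $y_0^3=2\pi T$. ∎

### Imitating a change of mean

**Lemma 3.** *For each profile $a$ there are a constant $C_a$ and odd functions $\nu\in L^1$, vanishing on $\{|m|<R_n+1/T\}$, with $\|\nu\|_1\le\sqrt n\,e^{-\sqrt T/2}$, such that $k=f-\nu*\phi$ has the following properties.*

*(a) $\|k\|_\infty\le T^C$.*

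*(b) $\int_{|x|>x_n}|k|$ is negligible, where $x_n=C_a\kappa+T^{-1/7}$.*

*(c) $\kappa^{-1}k(\kappa\,\cdot)\to r_a$ in $L^2$.*

**Proof.** Take $c=T-T^{-1/2}$, and put $E=e^{\Lambda-s^2/2}$ on the real line. Then $|E|\le1$, and $E=e^{i\theta}$ on $(-c,c)$.

*The operator $E$ is almost local.* Put $\Omega=T^{5/12}$ and $E_1(s)=E(s)\chi_1(s/\Omega)$. Here $\chi_1$ is smooth and even, equals one on $[-1,1]$, and vanishes outside $[-2,2]$.

By (9), $|\theta'(s)|\le CT^{-1/6}$ for complex $|s|\le3\Omega$. Cauchy's estimates on discs of radius $T^{1/6}$ give $|E_1^{(j)}|\le C_jT^{-j/6}$. The convolution kernel of $E_1$ is therefore bounded by $C_j\Omega(T^{1/6}|x|)^{-j}$, and has negligible $L^1$ norm on $\{|x|>T^{-1/7}\}$.

Call a sequence of smooth functions $g$ *regular* if $\int(1+|x|)|g^{(j)}|\le C_j\kappa^{-j}$ for every $j\ge0$. In that case $|\hat g|+|\hat g'|\le C_j(1+\kappa|s|)^{-j}$. We use the inequality $\|g\|_1\le C(\|\hat g\|_2+\|\hat g'\|_2)$, Lemma 2(a) and $\kappa\Omega\ge T^{1/12}/2$. For regular $g$, they give

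$$
\|e^\Lambda g\|_1\le T^Ce^{c^2/2},\qquad \|(E-E_1)g\|_1\text{ is negligible}. \tag{10}
$$

Hence $Eg$ has negligible $L^1$ norm on the set of points at distance more than $T^{-1/7}$ from the support of $g$.

*Construction.* Define $f_1$ by $\hat f_1=\overline{E_1}\hat f$. Then $\|Ef_1-f\|_1$ is negligible. By (9), $f_1-f=O(1/T)$ in every Schwartz seminorm.

Take a smooth $\chi$, with support in $(\xi,\infty)$, that equals one for large $y$. Choose $C_a>|\xi|$ so that $\chi=1$ and $a=y\omega$ on $[C_a,\infty)$. With $y=x/\kappa$, put
$$
a_n(x)=\kappa\{a(y)-\chi(y)y\omega(y)\}+\chi(y)f_1(x),\qquad \nu=e^\Lambda a_n-(e^\Lambda a_n)^\vee.
$$
Both $a_n$ and $f_1$ are regular, so (10) gives the bound on $\|\nu\|_1$.

For some fixed $\delta>0$, $a_n$ is supported in $[(\xi+\delta)\kappa,\infty)$. Since $(\xi+\delta)\kappa+L=R_n+\delta\kappa+o(\kappa)$, Lemma 2(b) gives the required support of $\nu$.

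We have $k=f-Ea_n+(Ea_n)^\vee$. Property (a) follows from $\|\hat a_n\|_1\le T^C$. For (b), write
$$
k=(f-Ef_1)+E(f_1-a_n)+(Ea_n)^\vee.
$$
Here $f_1-a_n$ vanishes on $(C_a\kappa,\infty)$, and $a_n$ vanishes on $(-\infty,-C_a\kappa)$. Each term therefore has negligible $L^1$ norm on $(x_n,\infty)$. As $k$ is odd, (b) follows.

*Convergence.* Write $\tilde g(y)=g(\kappa y)/\kappa$, and decompose $\tilde k$ as in (6). Locally uniformly, $\tilde f\to y\omega$ and $\tilde a_n\to a$, together with their derivatives.

On $\{|y|\ge C_a\}$, the function $\tilde f-\tilde a_n+\tilde a_n^\vee$ has $L^2$ norm $O(T^{-1}\kappa^{-3/2})=o(1)$. It therefore converges in $L^2$ to $y\omega-a+a^\vee$.

Next, $\tilde a_n''\to a''$ in $L^2$. Indeed, for $y\ge C_a$ we have $\tilde a_n''(y)=\kappa f_1''(\kappa y)$. Its norm is $O(\kappa^{1/2})$ if $\kappa\to0$, and otherwise it converges to $(y\omega)''$.

Finally, (9) and $|E|\le1$ give $|E(u/\kappa)-1|\le\min(2,C|u|^3)$. The multipliers $\{1-E(u/\kappa)\}/u^2$ are thus uniformly bounded, and they converge pointwise to $(1-e^{i\lambda u^3})/u^2$. This proves (c). ∎

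### Cancelling the outliers

**Lemma 4.** *There are odd functions $\psi_n$, with $\hat\psi_n$ supported in $[-2T,2T]$, that have the following properties.*

*(a) $\kappa^{1/2}\psi_n(\kappa\,\cdot)\to\rho$ in $L^2$. In particular, $\|\psi_n\|_\infty\le\|\hat\psi_n\|_1\le CT^{1/2}$.*

*(b) $|\mathbb E\,\psi_n(m+\sqrt{1+\tau^2}\,Z)|\le n^{-1/2}e^{-\sqrt T/2}$ for $|m|\ge R_n-1/T$ and $0\le\tau\le T^{-3}$.*

*(c) $\int\psi_nf\sim\kappa^{3/2}I$.*

**Proof.** Take $c=T+T^{-1/2}$, $R'=R_n-3/T$ and $d'=R'-L$. Then $d'=d_n+o(\kappa_0)$. Put
$$
W(s)=(e^{-s^2}+e^{-c^2})^{1/2},\qquad \ell(t)=\tfrac12\log(1+e^{-|t^2-c^2|}),\qquad \mathcal C(s)=\frac1{\pi i}\int\frac{\ell(t)}{t-s}\,dt.
$$
The function $\mathcal C$ is bounded and analytic in the upper half plane, and its real part is nonnegative with boundary values $\ell$. It tends to zero uniformly on $\{|s|\le c/2,\ \operatorname{Im}s\ge0\}$. This is because $\int\ell=O(1/c)$, while $\ell$ and $\ell'$ are exponentially small on $\{|t|\le3c/4\}$.

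By Lemma 2(a), the function
$$
V(s)=W(s)\,e^{\Lambda(s)-\mathcal C(s)+id's}
$$
has modulus one on the real line, and $V(-s)=\overline{V(s)}$. By (9), $V(u/\kappa)\to e^{i\xi u+i\lambda u^3}$ pointwise.

Let $U_n$ be the multiplier $V(u/\kappa)$. For $a\in L^2(0,\infty)$, put $D_na=U_na-(U_na)^\vee$. Then $D_n^*D_n=2(1-\Gamma_n)$, where
$$
\langle\Gamma_na_1,a_2\rangle=\frac1{2\pi}\int V(u/\kappa)^2\,\hat a_1(u)\hat a_2(u)\,du.
$$

*We claim that $\limsup\|\Gamma_n\|<1$.* The norm is invariant under dilations, so we may replace $\kappa$ by $\kappa_0$ in this step. We have
$$
V^2=e^{2i\theta-2\mathcal C+2id's}+e^{-c^2}e^{2\Lambda-2\mathcal C+2id's}.
$$
By Lemma 2(b), the second term is $e^{2iR's}$ times a bounded analytic function. It contributes nothing, since $\hat a_1\hat a_2$ lies in the Hardy space $H^1$.

Denote the first term, at $s=u/\kappa_0$, by $m_n(u)$. For fixed $n$ it has Gaussian decay in every horizontal strip of the upper half plane. So $\Gamma_n$ has kernel $B_n(y+z)$, where, after shifting the contour,
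$$
B_n(y)=\frac{e^{-y}}{2\pi}\int m_n(u+i)e^{iuy}\,du.
$$
By Lemma 2(c),
$$
|m_n(u+i)|\le Ce^{-2d'/\kappa_0}e^{-2u^2/3}.
$$
In regime (II), $d'/\kappa_0\to\infty$, and so $\Gamma_n\to0$ in Hilbert–Schmidt norm. In regime (I), (9) and dominated convergence give
$$
\sup_{y>0}e^y|B_n(y)-A(2\xi+y)|\to0.
$$
Then $\|\Gamma_n\|\to\|A_\xi\|<1$. The claim is proved.

*Construction.* Since $\rho\perp M_\xi$ and the operators $U_n^*$ converge strongly, $D_n^*\rho\to0$. Hence
$$
\rho_n=\rho-\tfrac12D_n(1-\Gamma_n)^{-1}D_n^*\rho
$$
converges to $\rho$ in $L^2$. It is odd and satisfies $D_n^*\rho_n=0$.

Put $\psi^0(x)=\kappa^{-1/2}\rho_n(x/\kappa)$. This function is orthogonal to $V\,L^2(0,\infty)$, which by Lemma 2(b) equals $W\,L^2(R',\infty)$. Thus $W\psi^0$ vanishes on $(R',\infty)$, and by oddness it is supported in $[-R',R']$. Define $F$ and $\psi_n$ by
$$
\hat F(s)=W(s)\hat\psi^0(s)\,\frac{\sin(s/T)}{s/T},\qquad \hat\psi_n(s)=\hat F(s)\,e^{s^2/2}\,1\{|s|\le c\}.
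$$
The multiplier taking $\psi^0$ to $\psi_n$ is bounded by $\sqrt2$, and tends to one at $s=u/\kappa$ for each $u$. This proves (a).

The function $F$ is supported in $\{|x|\le R_n-2/T\}$. By the Cauchy–Schwarz inequality,
$$
\|\hat F\|_1\le C,\qquad \int_{|s|>c}|\hat F|\le CT^{1/2}e^{-c^2/2}.
$$
Fourier inversion shows that the expectation in (b) differs from $\mathbb E\,F(m+\tau Z)$ by at most the last integral. Also, $|\mathbb E\,F(m+\tau Z)|\le CP(|Z|\ge T^2)$. Since $e^{-c^2/2}\le n^{-1/2}e^{-\sqrt T}$, (b) follows.

For (c), take any profile $a$, with $\nu$ and $k$ as in Lemma 3. Then
$$
\int\psi_nf=\int\psi_nk+\int(\psi_n*\phi)\,\nu=\kappa^{3/2}\{\langle\rho,r_a\rangle+o(1)\}+O(e^{-\sqrt T}),
$$
and Lemma 1 applies. ∎

### Proofs of the theorems

**Proof of Theorem 1.** We argue along an arbitrary sequence of distributions. By equivariance we may take $\mu_i=0$ and $\sigma=1$.

*The first step.* The empirical distribution function of the observations set aside has uniform error $O_p(\sqrt{T/n})$. The clean component has mass exceeding $1/2$ by a fixed amount, and an interval of length $1/2$ has probability at most $0.2+\eta$. Hence, with probability tending to one, the median is bounded and the median absolute deviation lies in $[1/4,C]$.

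The retention interval then contains $[-\sqrt T/5,\sqrt T/5]$ and is contained in $[-C\sqrt T,C\sqrt T]$. The shifted components give it mass at most $e^{-T^2/C}$. Integrating by parts, we see that the empirical moments of orders $0$, $1$ and $2$ over this interval differ from $p_i$, $0$ and $p_i$ by $O_p(e^{-T/C})$. The same bound holds for $\hat p_i-p_i$, $\tilde\mu_i$ and $\tilde\sigma-1$.

With probability tending to one, therefore, $\hat\sigma^{-2}=1+\tau^2$ with $0\le\tau\le T^{-3}$. Moreover, the interval searched in the second step contains $\{|t|\le T^{-7}/2\}$ and is contained in $\{|t|\le2T^{-7}\}$. We condition on first step data with these properties.

*The second step.* Let $\Psi(t)$ be the average of $\psi_n((X_{ij}-t)/\hat\sigma)$ over the remaining observations. Put $\mathcal S_n=\int\psi_nf$, so that $\mathcal S_n\ge T^{-1/2}/C$ by Lemma 4(c).

The function $m\mapsto\mathbb E\,\psi_n(m+\sqrt{1+\tau^2}Z)$ is odd. Its derivative is $\mathcal S_n+O(|m|+\tau^2)$, because $\int(1+|s|^3)e^{-s^2/2}|\hat\psi_n|\le C$. The shifted outliers contribute $o(n^{-1/2})$ to $\mathbb E\Psi(t)$, by Lemma 4(b). The gross errors contribute $O(\eta T^{1/2})$, which is $o(n^{-1/2})$ since $b>1/4$. So, uniformly for $|t|\le2T^{-7}$,
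$$
\mathbb E\Psi(t)=-p_i\mathcal S_nt\{1+o(1)\}+o(n^{-1/2}).
$$

Let $e_n(s)$ be the centred average of $e^{-isX_{ij}/\hat\sigma}$. Then $\mathbb E|e_n(s)|\le Cn^{-1/2}$, and
$$
\Psi(t)-\mathbb E\Psi(t)=\frac1{2\pi}\int\hat\psi_n(s)e^{ist/\hat\sigma}e_n(s)\,ds.
$$
Uniformly in $t$, this differs from its value $\zeta_n$ at $t=0$ by $O_p(T^{3/2-7}n^{-1/2})$.

Lemma 4(a) gives $\int\psi_n^2\phi\to I$ and $\int_{|x|>R_n/2}\psi_n^2\to0$. Hence the variance of $\psi_n(X_{ij}/\hat\sigma)$ is $p_iI+o(1)$. These summands are $O(T^{1/2})$, so Lindeberg's theorem gives $\sqrt{n_i/(p_iI)}\,\zeta_n\to N(0,1)$ in law.

Since $\mathcal S_nT^{-7}\sqrt n\to\infty$, the function $\Psi$ changes sign on the search interval with probability tending to one. Every root satisfies
$$
p_i\mathcal S_n\hat\mu_i=\zeta_n+o_p(n^{-1/2}).
$$
Finally, $\mathcal S_n^2/I\sim\kappa^3I\sim I_n$, and the two samples are conditionally independent. ∎

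**Proof of Theorem 2.** Put $\Delta=h/\sqrt{(1-\varepsilon)NI_n}$. First consider regimes (I) and (II).

*Attainability.* For $\alpha'<\alpha$, Corollary 1 shows that the test based on $S^*$ at nominal level $\alpha'$ eventually has size at most $\alpha$. Since $p_i\ge1-\varepsilon$, its minimum power is at least $\pi_{\alpha'}(h)-o(1)$. Letting $\alpha'\uparrow\alpha$ gives $\liminf\Pi_n(\Delta)\ge\pi_\alpha(h)$.

*Impossibility.* Fix $\delta>0$. By Lemma 1, choose a profile with $\int r_a^2/\omega<(1+\delta)I$. Take $\nu$ and $k$ from Lemma 3, and put $k_0=k1\{|x|\le x_n\}$. The sequence $x_n$ is bounded, and it tends to zero if $\kappa\to0$. Lemma 3(c) therefore gives

$$
\int k_0^2/\phi\le(1+\delta)I_n \tag{11}
$$

for large $n$.

Put $t_1=\Delta N/n_1$ and $t_2=-\Delta N/n_2$. Then $t_1-t_2=\Delta$, $n_1t_1^2+n_2t_2^2=N\Delta^2$ and $t_i=O(\sqrt{T/n})$. For $t\in\{0,\pm t_1,\pm t_2\}$, define
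$$
e_t=\phi(\cdot-t)-\phi-tk_0-t\,\nu*\phi=\{\phi(\cdot-t)-\phi-tf\}+t(k-k_0).
$$
We have $\int e_t=0$. By Lemma 3(b), $\|e_t\|_1=o(\eta)$. Also $|t|\,\|\nu\|_1\to0$.

We can thus choose a probability density $G_0$ on $\{|m|\ge R_n+1/T\}$ with $\varepsilon G_0\ge|t\nu|$ for all five values of $t$. Similarly, we can choose a probability density $H_0$ with $\eta H_0\ge|e_t|$. Then
$$
G_t=G_0-\frac{1-\varepsilon}\varepsilon\,t\nu,\qquad H_t=H_0-\frac{(1-\eta)(1-\varepsilon)}\eta\,e_t
$$
are probability densities, and the support of $G_t$ is at distance at least $R_n$ from $t$. Hence
$$
g_t=(1-\eta)\{(1-\varepsilon)\phi(\cdot-t)+\varepsilon\,\phi*G_t\}+\eta H_t
$$
belongs to $\mathcal P_n(t,1)$. By construction,
$$
g_t=g_0+(1-\eta)(1-\varepsilon)\,t\,k_0.
$$

Write $g_t/g_0=1+t\ell_n$. Since $g_0\ge(1-\eta)(1-\varepsilon)\phi$, we have $|\ell_n|\le T^C$. Under $g_0$ the mean of $\ell_n$ is zero, and by (11) its variance is at most $(1-\varepsilon)(1+\delta)I_n$.

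Take $(g_0,g_0)$ as the null hypothesis, and $(g_{t_1},g_{t_2})$ and $(g_{-t_1},g_{-t_2})$ as the alternatives. As $\max_i|t_i|\,\|\ell_n\|_\infty\to0$, the two log likelihood ratios are
$$
\pm Z_n-\tfrac12s_n^2+o_p(1),\qquad s_n^2\le(1+\delta)h^2,
$$
where $Z_n$ is asymptotically $N(0,s_n^2)$ under the null. Apply the Neyman–Pearson lemma to the equal mixture of the two alternatives. It bounds the average power of every level $\alpha$ test by $\pi_\alpha(h\sqrt{1+\delta})+o(1)$. Now let $\delta\downarrow0$.

*Regime (III).* Here $I_n\to1$. The classes (1) shrink as $R_n$ increases. Comparing with a fixed $d$, and then letting $d\to\infty$, gives $\liminf\Pi_n(\Delta)\ge\pi_\alpha(h)$.

Conversely, $(1-\varepsilon)\phi(\cdot-t)+\varepsilon\phi(\cdot-2R_n)$ belongs to $\mathcal P_n(t,1)$ for small $t$. It is a randomization of the experiment in which a $N(t,1)$ observation is erased with probability $\varepsilon$. That experiment is locally asymptotically normal with information $1-\varepsilon$, and the same Neyman–Pearson argument applies. ∎

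**Proof of Theorem 3.** Put $m_n=r\sqrt{\log n}$ and $\varepsilon_n=1/\log n$. Take
$$
P_1=N(0,1),\qquad P_2=(1-\varepsilon_n)N(0,1)+\varepsilon_nN(m_n,1).
$$
Both belong to $\mathcal P_n(0,1)$ for large $n$.

Both empirical distribution functions converge uniformly in probability to the standard normal one. The exponentials in (5) have total variation two. Their averages therefore converge, uniformly in all parameters, to their $N(0,1)$ expectations, which are at most $\sigma/\sqrt\beta$.

It follows that, with probability tending to one, (5) is positive for all $\sigma$ below some fixed $\sigma_1>0$. On $\{\sigma\ge\sigma_1\}$ it converges uniformly to its population version. The latter has a negative, unique and well separated minimum at $(0,0,1)$. Thus $(\hat\mu_{1\beta},\hat\mu_{2\beta},\hat\sigma_\beta)\to(0,0,1)$ in probability.

The estimating function for $\mu_i$ is $(x-\mu_i)e^{-\beta(x-\mu_i)^2/(2\sigma^2)}$, which has total variation $O(\sigma)$. Replacing the empirical distribution by $P_i$ in the estimating equation causes an error $O_p(n^{-1/2})$. Put
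$$
g(z)=z\exp\{-\beta z^2/(2\hat\sigma_\beta^2+2\beta)\}.
$$
Computing the normal expectations, we obtain
$$
g(\hat\mu_{1\beta})=O_p(n^{-1/2}),\qquad (1-\varepsilon_n)\,g(\hat\mu_{2\beta})=\varepsilon_n\,g(m_n-\hat\mu_{2\beta})+O_p(n^{-1/2}).
$$
By consistency,
$$
\varepsilon_n\,g(m_n-\hat\mu_{2\beta})=n^{-\beta r^2/(2+2\beta)+o_p(1)},
$$
and $\beta r^2/(2+2\beta)<1/2$ by assumption. Hence $N\hat\delta^2\to\infty$ and $\hat\delta\to0$ in probability. It follows that $S_\gamma\to\infty$ in probability under this sequence of null distributions. ∎
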